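\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}_C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Near-best error bounds for Arnoldi algorithms\\ with structured orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the $C$-orthogonal shift-and-invert Arnoldi approximation for $Cx'+Gx=u$ with the best approximation from the same $m$-dimensional Krylov space. Let $\gamma$ be the shift. For every regular passive system, the squared error in the $C$-norm is at most $(2\gamma)^{-1}$ times the time integral of the squared distance of $x+\gamma x'$ from that space. The constant is sharp up to a factor $1-1/(2m)$. This extends the linear convergence theorem of Chen, Cheng and Wang to semi-definite $G$, with a bound on powers in place of a numerical range and a prefactor that no longer decays in time. Suppose in addition that the numerical range of $G$ lies in a sector, as it does for every positive definite $G$, and that $t/\gamma\ge1$ lies between a fixed fraction of $m$ and $m-2$. Then the error for a phi-function at time $t$ is at most a constant times the best approximation error, maximized over time with a weight concentrated in a window of relative width $O(m^{-1/2})$ around $t$. The constant depends only on the sector angle, the fraction and the index of the phi-function. In particular it does not depend on $m$ or on the stiffness. The window cannot be reduced to the single time $t$.
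\end{abstract}

\section{Introduction}

Transient analysis of a power delivery network leads to a large and stiff linear system
\begin{equation}\label{sys}
C\frac{dx}{dt}+Gx=u(t),\qquad x(0)=x_0,
\end{equation}
with real $N\times N$ matrices $C$ and $G$. Nodes without capacitance make $C$ singular, and ideal inductors make $G+G^\top$ singular. We fix a shift $\gamma>0$ and assume throughout that the system is passive and regular:
\begin{equation}\label{pass}
C=C^\top\succeq0,\qquad G+G^\top\succeq0,\qquad C+\gamma G\ \text{ is nonsingular}.
\end{equation}

A stable way to integrate (\ref{sys}) is to run the Arnoldi process for $(C+\gamma G)^{-1}C$ in the semi-inner product $x^*Cy$ \cite{WCC19}. This orthogonalization was used earlier in model order reduction \cite{SKEW96}. Its convergence was analyzed by Chen, Cheng and Wang \cite{CCW20}. Their main result (Theorem 1 of the arXiv version) assumes that $G$ is positive definite. It encloses the $C$-numerical range of the Krylov operator in a disk $\cD(c_0,\rho_0)$ with center $c_0$ and radius $\rho_0<c_0$. For $\rho_0<r<c_0$, it bounds the $C$-norm error of the exponential term with initial vector $v$, after $m$ steps, by
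\begin{equation}\label{old}
\frac{4f_t(c_0+r)}{r-\rho_0}\Big(\frac{\rho_0}{r}\Big)^m\|v\|_C,
\qquad f_t(\lambda):=\exp\Big(\frac t\gamma\Big(1-\frac1\lambda\Big)\Big).
\end{equation}
The source terms obey similar bounds. For semi-definite $G$, the paper obtains sublinear convergence.

The estimate (\ref{old}) belongs to a well-developed theory based on numerical ranges \cite{HL97,BR09}. By the recent solution of Crouzeix's conjecture (see \cite{LS26}), the error is at most $4\|v\|_C$ times the error of best polynomial approximation on the numerical range. For a half plane, sublinear rates are discussed in \cite{GG17}. For a sector, geometric rates go back to \cite{MN04,Nov11}, and Xue and Zhang \cite{XZ26} have found the sharp order of the underlying scalar problem. These rates describe the worst case over a set. They do not see clusters, outliers or the vector $v$, although the Arnoldi method is known to adapt to the spectrum asymptotically \cite{Kni02}. Moret and Novati \cite{MN04,Nov11} also give bounds in terms of the subdiagonal Hessenberg entries. These depend on the instance, but carry a factor that grows exponentially with $m$.

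A stronger type of statement compares the error with the distance of the exact solution from the Krylov space. Druskin, Greenbaum and Knizhnerman \cite{DGK98} did so for the Lanczos approximation of $e^{-tA}v$. They maximize the distance over earlier times, and their factor grows with $t\|A\|$. Comparisons for rational functions \cite{ACG24} and Stieltjes functions \cite{Sch25,CP26} have factors that grow with a condition number. These four works treat Hermitian matrices and polynomial Krylov spaces. We are not aware of a published comparison of this kind for the exponential with a moderate factor that is independent of the stiffness.

We prove such comparisons for the shift-and-invert method, without symmetry of $G$.
\begin{itemize}
\item Under (\ref{pass}) alone, Theorem~\ref{energy} bounds the error by the distance of $x+\gamma x'$ from the subspace, integrated over $[0,t]$. It holds for any continuous input, and its constant is asymptotically sharp. When $G$ is positive definite, it also controls the algebraic unknowns in the mean square.
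\item Theorem~\ref{linear} recovers the geometric factor of (\ref{old}) for semi-definite $G$, from a bound on powers alone. For $c_0+r\ge1$ it contains (\ref{old}), with $\sqrt{10}$ in place of $4$. For $c_0+r<1$ the factor $f_t(c_0+r)$ is replaced by $1$. Example~\ref{counter} shows that this factor is too small for the disk constructed in \cite{CCW20}.
\item Theorem~\ref{main} is the main result. It covers every positive definite $G$, for $1\le t/\gamma\le m-2$. It bounds the error at time $t$ by the best approximation error, weighted over times near $t$. If $t/\gamma$ is proportional to $m$, the factor is independent of $m$, $C$, $N$ and $v$.
\end{itemize}
All results are for exact arithmetic.

Sections~\ref{secsol} and~\ref{seckry} describe the solution and its approximation. Section~\ref{secerr} contains the error analysis, and Section~\ref{secex} gives examples that show its limits. Theorem~\ref{main} is proved in the appendix.

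\subsection{Solutions of singular systems}\label{secsol}

Let $\cR$ be the (complexified) range of $C$, and let $P_C$ be the Euclidean projection onto $\cR$. We equip $\cR$ with the inner product $\langle x,y\rangle_C=x^*Cy$ and the norm $\|\cdot\|_C$, and write $\dagger$ for adjoints. Put
\[
\widetilde S=(C+\gamma G)^{-1}C,\qquad S=P_C\widetilde S\big|_{\cR},\qquad T=2S-I,\qquad b=\gamma(C+\gamma G)^{-1}u .
\]
For $w\in\cR$ and $z=\widetilde Sw$ we have $(C+\gamma G)z=Cw$. Therefore
\begin{equation}\label{power}
\langle Sw,w\rangle_C=\|Sw\|_C^2+\gamma z^*Gz,
\qquad
\|w\|_C^2-\|Tw\|_C^2=4\gamma\Re z^*Gz\ge0 .
\end{equation}
A solution of (\ref{sys}) is a real continuous function $x$ whose projection $x_\cR=P_Cx$ is continuously differentiable. The equation is equivalent to
\begin{equation}\label{fix}
x=\widetilde S(x_\cR-\gamma x_\cR')+b .
\end{equation}

The contraction $-T$ and its adjoint have the same fixed vectors, so $\ker S=\ker S^\dagger$. Thus $\cR$ is the $C$-orthogonal sum of $\ker S$ and $\cX:=S\cR$, and $S$ is invertible on $\cX$. If $G$ is positive definite, then (\ref{power}) gives $\cX=\cR$. On $\cX$ we define
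\[
A=\gamma^{-1}(S^{-1}-I).
\]
By (\ref{power}), $\|e^{-tA}\|_C\le1$ for $t\ge0$. Let $\Pi$ be the $C$-orthogonal projection onto $\cX$, and let $\varphi_k(z)=\sum_{j\ge0}z^j/(j+k)!$. If $u$ is linear in $t$, then (\ref{fix}) gives
\begin{equation}\label{three}
x_\cR(t)=(I-\Pi)P_Cb(t)+\sum_{k=0}^2t^k\varphi_k(-tA)v_k .
\end{equation}
Here $v_0=\Pi P_Cx_0$, and $v_1,v_2\in\cX$ solve $\gamma Sv_1=\Pi P_Cb(0)$ and $\gamma Sv_2=\Pi P_Cb'(0)$.

\subsection{Krylov subspace approximation}\label{seckry}

Let $\cK\subset\cR$ be a subspace with $\cK\cap\ker S=\{0\}$ and with a real $C$-orthonormal basis $W$. Then $W^\dagger=W^\top C$. Set
\[
P=WW^\dagger,\qquad Q=I-P,\qquad H=W^\dagger SW,\qquad A_m=\gamma^{-1}(H^{-1}-I).
\]
The matrix $H$ is invertible, because $Hy=0$ implies $SWy=0$ by (\ref{power}). The distance of $w\in\cR$ from $\cK$ is $\dist(w,\cK)=\|Qw\|_C$. Projecting (\ref{fix}) defines the approximation $x_a=Wy$ by
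\begin{equation}\label{gal}
y=H(y-\gamma y')+W^\top Cb,\qquad y(0)=W^\top Cx_0 .
\end{equation}
One further solve with $C+\gamma G$ gives an approximation of all unknowns,
\[
\widehat x=\widetilde S(x_a-\gamma x_a')+b .
\]

As in \cite{CCW20}, each term of the sum in (\ref{three}) is computed in its own Krylov space
\[
\cK=\cK_m=\operatorname{span}\{v,Sv,\dots,S^{m-1}v\},\qquad v\in\cX\ \text{real}.
\]
We may assume $\dim\cK_m=m$, since otherwise the approximation is exact. Write
\begin{equation}\label{zk}
z_k(t)=t^k\varphi_k(-tA)v,\qquad
\epsilon_k(t)=z_k(t)-t^kW\varphi_k(-tA_m)W^\dagger v .
\end{equation}
The function $z_k$ is $x_\cR$ for the input $u=0$ if $k=0$, and for $u=Cv\,t^{k-1}/(k-1)!$ if $k\ge1$. The subtracted term is the corresponding solution $x_a$ of (\ref{gal}).

Let $\chi(\lambda)=\prod_{j=1}^m(\lambda-\lambda_j)$ be the characteristic polynomial of $H$. The Arnoldi approximation interpolates at the Ritz values $\lambda_j$ \cite{Saa92}. In terms of divided differences, for $f$ analytic near the spectra of $S|_\cX$ and $H$,
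\begin{equation}\label{saad}
f(S)v-Wf(H)W^\dagger v=f[\lambda_1,\dots,\lambda_m,S]\,\chi(S)v,
\qquad \chi(S)v=QS^mv .
\end{equation}

\section{Error analysis}\label{secerr}

\subsection{$C$-numerical range}

The $C$-numerical range of an operator $M$ is $\cF_C(M)=\{\langle w,Mw\rangle_C:\|w\|_C=1\}$. For $0\le\theta<\pi/2$, let $\Sigma_\theta=\{0\}\cup\{a:|\arg a|\le\theta\}$. In Section~\ref{secmain} we shall assume that
\begin{equation}\label{sector}
z^*Gz\in\Sigma_\theta\qquad\text{for all }z\in\mathbb C^N .
\end{equation}
By compactness, every positive definite $G$ satisfies (\ref{sector}) for some $\theta$. The angle does not involve $C$.

\begin{prop}\label{range}
Assume (\ref{pass}), and let $\cK\subset\cX$ and $F=H^{-1}W^\dagger SQ$. Then $FF^\dagger\preceq\frac\gamma2(A_m+A_m^*)$. If (\ref{sector}) holds, then $\cF_C(A)$ and the numerical range of $A_m$ lie in $\Sigma_\theta$.
\end{prop}

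\begin{proof}
Since $T^\dagger$ is a contraction, $SS^\dagger\preceq(S+S^\dagger)/2$. Compress this inequality to $\cK$, and multiply by $H^{-1}$ on the left and by its adjoint on the right. The result is $I+FF^\dagger\preceq(H^{-1}+H^{-*})/2$, which is the first claim.

Let $w\in\cX$ and $p=Sw$. Then $w=(I+\gamma A)p$, so (\ref{power}) gives $\langle p,Ap\rangle_C=z^*Gz\in\Sigma_\theta$. Given $y\in\mathbb C^m$, take $w=WH^{-1}y$. Then $W^\dagger p=y$ and
\[
\gamma y^*A_my=\langle p,w\rangle_C-\|y\|^2=\gamma\langle p,Ap\rangle_C+\|Qp\|_C^2\in\Sigma_\theta .\qedhere
\]
\end{proof}

\subsection{Error bound inequality}

The first bound is a power balance, in the manner of the incident and reflected waves of circuit theory. It does not need $\cK$ to be a Krylov space.

\begin{thm}\label{energy}
Assume (\ref{pass}). Let $x$ solve (\ref{sys}) with a continuous input, and let $x_a,\widehat x$ be as in Section~\ref{seckry}. Then, for all $t\ge0$,
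\begin{equation}\label{en}
\|x_\cR(t)-x_a(t)\|_C^2+2\int_0^t(x-\widehat x)^\top G(x-\widehat x)\,ds
\le\dist(x_\cR(0),\cK)^2+\frac1{2\gamma}\int_0^t\dist(x_\cR+\gamma x_\cR',\cK)^2ds .
\end{equation}
\end{thm}

\begin{proof}
Let $\epsilon=x_\cR-x_a$ and $w=\epsilon-\gamma\epsilon'$. By (\ref{fix}), $x-\widehat x=\widetilde Sw$. By (\ref{gal}), $W^\top C\widehat x=y$. Hence
\begin{equation}\label{orth}
PSw=P\epsilon,\qquad\text{and so}\qquad PTw=P(\epsilon+\gamma\epsilon').
\end{equation}
Moreover, $Q(\epsilon+\gamma\epsilon')=Q(x_\cR+\gamma x_\cR')$. It follows that
\[
2\gamma\frac d{dt}\|\epsilon\|_C^2=\|\epsilon+\gamma\epsilon'\|_C^2-\|w\|_C^2
\le\|Tw\|_C^2-\|w\|_C^2+\|Q(x_\cR+\gamma x_\cR')\|_C^2 .
\]
By (\ref{power}), the first two terms on the right add up to $-4\gamma(x-\widehat x)^\top G(x-\widehat x)$. Integrate, and use $\epsilon(0)=Qx_\cR(0)$.
\end{proof}

\begin{rem}
For the approximations in (\ref{zk}), the first term on the right of (\ref{en}) vanishes. If $G+G^\top\succeq2g_0I$ with $g_0>0$, the second term on the left is at least $2g_0\int_0^t\|x-\widehat x\|^2ds$. This is a Euclidean norm, so it includes the unknowns in the null space of $C$.
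\end{rem}

\subsection{Linear convergence}

\begin{thm}\label{linear}
Assume (\ref{pass}). Let $v\in\cX$ and $0<\rho_0<r\le c_0\le1$, and suppose that
\begin{equation}\label{pw}
\|(S-c_0I)^nv\|_C\le\kappa\rho_0^n\|v\|_C\qquad\text{for all }n\ge0 .
\end{equation}
Then, for all $m\ge1$, $k\ge0$ and $t\ge0$,
\begin{equation}\label{lin}
\|\epsilon_k(t)\|_C\le\frac{\sqrt{10}\,\kappa}{2}\,\frac{t^k}{k!}\,
\frac{\max\{1,f_t(c_0+r)\}}{r-\rho_0}\Big(\frac{\rho_0}r\Big)^m\|v\|_C .
\end{equation}
\end{thm}

\begin{proof}
Rescale time so that $\gamma=1$. Let $D=\max\{1,c_0+r\}\le2$, and let $\Gamma$ be the circle with diameter $[0,D]$. Then $|\lambda-c_0|\ge r$ on $\Gamma$. The map $p\mapsto\lambda=1/(1-p)$ sends the line $\Re p=p_0:=1-1/D\ge0$ onto $\Gamma\setminus\{0\}$, with $|d\lambda|=|\lambda|^2|dp|$.

By (\ref{pw}), the eigenvalues of $S$ on the cyclic subspace of $v$ lie in $\cD(c_0,\rho_0)$, strictly inside $\Gamma$. Hence $e^{-p_0s}z_0(s)$ decays exponentially. The Laplace transform of $Q(z_0+z_0')$ is
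\[
(1+p)Q(p+A)^{-1}v=\lambda(2\lambda-1)\,Q(\lambda-S)^{-1}v .
\]
Insert the factor $e^{2p_0(t-s)}\ge1$ in the integral on the right of (\ref{en}), and extend the integral to $[0,\infty)$. Since $e^{p_0t}=f_t(D)$, Plancherel's theorem gives
\[
\|\epsilon_0(t)\|_C^2\le\frac{f_t(D)^2}{4\pi}\int_\Gamma|2\lambda-1|^2\,\|Q(\lambda-S)^{-1}v\|_C^2\,|d\lambda| .
\]
The projection $Q$ annihilates the first $m$ terms of $\sum_n(S-c_0I)^nv/(\lambda-c_0)^{n+1}$. Thus, on $\Gamma$,
\[
\|Q(\lambda-S)^{-1}v\|_C\le\frac{\kappa}{r-\rho_0}\Big(\frac{\rho_0}r\Big)^m\|v\|_C .
\]
Also $\frac1{4\pi}\int_\Gamma|2\lambda-1|^2|d\lambda|=\frac D4\big(D^2+(D-1)^2\big)\le\frac52$. This proves the case $k=0$. That bound is nondecreasing in $t$, and $\epsilon_k$ is the $k$-fold integral of $\epsilon_0$ from $0$. The general case follows.
\end{proof}

\begin{rem}
If the numerical range of a matrix lies in a disk, the norm of any analytic function of the matrix is at most twice the maximum of the function on that disk \cite{OA75}. So (\ref{pw}) holds with $\kappa=2$ if $\cF_C(S)\subset\cD(c_0,\rho_0)$. It also holds with $\kappa=2$ in the setting of \cite{CCW20}. There $\cF_C(A^{-1})$ lies in a disk in the right half plane, and $\cD(c_0,\rho_0)$ is the image of that disk under $\mu\mapsto\mu/(\mu+\gamma)$. If $S|_\cX$ is diagonalizable, only its eigenvalues need lie in $\cD(c_0,\rho_0)$, and $\kappa$ is the condition number of an eigenvector basis in the $C$-norm.
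\end{rem}

\begin{rem}
If $G+G^\top\succeq2\alpha C$ with $\alpha\ge0$, then for $k=0$ the number $1$ in the maximum in (\ref{lin}) may be replaced by $e^{-\alpha t}$. It suffices to consider $c_0+r<1$. Decrease $\alpha$, if necessary, until $D_0:=(1+\gamma\alpha)^{-1}\ge c_0+r$. Then apply the theorem to $(C,G-\alpha C)$ with shift $\gamma D_0$. This replaces $S$ by $S/D_0$ and $\epsilon_0(t)$ by $e^{\alpha t}\epsilon_0(t)$.
\end{rem}

\subsection{Upper bounds by the best approximation near time $t$}\label{secmain}

The right side of (\ref{en}) contains a derivative. It also gives full weight to the initial layer, where stiff components are poorly approximated. Under (\ref{sector}), the Krylov structure removes both features.

\begin{thm}\label{main}
Assume (\ref{pass}) and (\ref{sector}), and let $k\ge0$. There are constants $c=c(\theta)>0$ and $K=K(\theta,k)$ with the following property. If $v\in\cX$ and $\delta:=t/\gamma$ satisfies $1\le\delta\le m-2$, then
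\begin{equation}\label{mainbd}
\dist(z_k(t),\cK_m)\le\|\epsilon_k(t)\|_C\le
K\sqrt{\frac m\delta\log\frac{em}\delta}\;\,
\sup_{s>0}\Big(\frac st\,e^{1-s/t}\Big)^{c\delta}\dist(z_k(s),\cK_m).
\end{equation}
\end{thm}

Applying the theorem to $v_0,v_1,v_2$ in (\ref{three}) bounds the error in $x_\cR(t)$.

\begin{rem}
The weight in (\ref{mainbd}) equals $1$ at $s=t$ and vanishes at $s=0$. For $0<\nu\le1$, it is at most $e^{-c\delta\nu^2/4}$ when $|s-t|\ge\nu t$, by (\ref{J2}) below. Its relative width is therefore $O(\delta^{-1/2})$.

The square root is bounded when $\delta$ is proportional to $m$. The shifts that optimize the rate on a sector in \cite{XZ26} have $\delta\sim\alpha m$ with $\alpha<1$, so they are covered for large $m$. For the choice $\gamma=t/2$ of \cite{CCW20}, the factor is $O(\sqrt{m\log m})$.
\end{rem}

\begin{rem}
Every estimate of the best approximation passes through (\ref{mainbd}), with no information about the Ritz values. For example, suppose that $S|_\cX$ is diagonalizable, with spectrum $\Lambda$ and eigenvector condition number $\kappa$. Then
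\[
\dist(z_0(s),\cK_m)\le\kappa\|v\|_C\min_{\deg p<m}\max_\Lambda|f_s-p| .
\]
Only the discrete set $\Lambda$ appears here. The theorem concerns each instance and does not lower the worst-case rate on a sector. We have not optimized $c$ and $K$, and the value of $c$ in the proof is small.
\end{rem}

\section{Examples}\label{secex}

In this section $C=I$ and $\gamma=1$, so that $G=S^{-1}-I$.

\subsection{The disk for the Krylov operator}

Proposition 2.3 of \cite{CCW20} maps a disk containing $\cF_C(A^{-1})$ to $\cD(c_0,\rho_0)$ by $\mu\mapsto\mu/(\mu+\gamma)$, and concludes that $\cF_C(S)\subset\cD(c_0,\rho_0)$. It relies on the mapping theorem of \cite{BS67}, which requires the center of the disk to be mapped to the center. Without this, both the inclusion and (\ref{old}) can fail.

\begin{exa}\label{counter}
Let $G^{-1}=\left(\begin{smallmatrix}2&2\\0&2\end{smallmatrix}\right)$. Then $G$ is positive definite and $\cF_C(G^{-1})=\cD(2,1)$, which is mapped to $\cD(\frac58,\frac18)$. Here $S=\left(\begin{smallmatrix}2/3&2/9\\0&2/3\end{smallmatrix}\right)$. For $v=(1,1)^\top/\sqrt2$ and $m=1$ we get $H=\frac79>\frac58+\frac18$. The approximation is $e^{-2t/7}v$, while the solution is $O(te^{-t/2})$. With $r=\frac17$, the expression (\ref{old}) is $O(e^{-13t/43})$. Since $\frac{13}{43}>\frac27$, it is smaller than the error for large $t$. Theorem~\ref{linear} applies to this example with $\kappa=2$.
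\end{exa}

\subsection{Sharpness}

\begin{prop}\label{sharp}
For each $m\ge1$, the constant $\frac1{2\gamma}$ in (\ref{en}) cannot be replaced by a number smaller than $\frac1{2\gamma}(1-\frac1{2m})$. This holds even for $\cK=\cK_m$, $u=0$ and symmetric positive definite $G$.
\end{prop}

\begin{proof}
Let $S$ be an unreduced symmetric tridiagonal matrix of order $m+1$, with eigenvalues $\mu_0,\dots,\mu_m\in(0,1)$. Let $v=e_1$, so that $QS^mv=qe_{m+1}$ with $q\ne0$. Put $g_s(\lambda)=(2-1/\lambda)f_s(\lambda)$, so that $z_0+z_0'=g_s(S)v$. By (\ref{saad}) and by interpolation at the $\mu_j$,
\[
\epsilon_0(t)=q\,f_t[\lambda_1,\dots,\lambda_m,S]e_{m+1},\qquad
Q(z_0+z_0')=q\,g_s[\mu_0,\dots,\mu_m]e_{m+1}.
\]
We must bound from below the supremum of $\|\epsilon_0(t)\|^2\big/\big(\frac12\int_0^t\|Q(z_0+z_0')\|^2ds\big)$. After $q$ is cancelled, the numerator and denominator are continuous in $S$. We may therefore evaluate them at the limit point
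\[
S=I-\rho ww^\top,\qquad w=\sqrt p\,e_m+\sqrt{1-p}\,e_{m+1},\qquad 0<\rho<1,\quad p=\frac m{\rho t}<1 .
\]
The eigenvalues are $1$ ($m$ times) and $1-\rho$. The Ritz values are $1$ ($m-1$ times) and $1-m/t$.

Let $t\to\infty$. The vector $\sqrt{1-p}\,e_m-\sqrt p\,e_{m+1}$ is an eigenvector for the eigenvalue $1$, and $f_t(1-z/t)\to e^{-z}$ locally uniformly. So the numerator is at least
\[
p\,f_t[1,\dots,1,1-m/t]^2\sim p\,t^{2m}\varphi_m(-m)^2,
\qquad
\varphi_m(-m)=\int_0^1e^{-m\tau}\frac{(1-\tau)^{m-1}}{(m-1)!}d\tau\ge\frac1{2\,m!},
\]
where we used $e^{-\tau}\ge1-\tau$.

The $j$th Taylor coefficient of $g_s$ at $1$ is a polynomial in $s$ with leading term $s^j/j!$, and $g_s(1-\rho)\to0$ as $s\to\infty$. Hence $g_s[1,\dots,1,1-\rho]\sim s^{m-1}/(\rho\,(m-1)!)$. The denominator is thus asymptotic to $t^{2m-1}/\big(2(2m-1)\rho^2(m-1)!^2\big)$. The lower limit of the ratio is at least $\rho(1-\frac1{2m})$. Let $\rho\to1$.
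\end{proof}

The supremum in (\ref{mainbd}) cannot be replaced by its value at $s=t$.

\begin{prop}
Let $m\ge2$ and $0<t<m$. There are a symmetric positive definite $G$ and a vector $v$ such that $z_0(t)\in\cK_m$ but $\epsilon_0(t)\ne0$.
\end{prop}

\begin{proof}
In terms of Laguerre polynomials,
\[
f_t^{(m)}(\lambda)=(-1)^{m-1}(m-1)!\,t\lambda^{-m-1}L_{m-1}^{(1)}(t/\lambda)f_t(\lambda).
\]
The zeros of $L^{(1)}_{m-1}$ are simple and positive, and their mean is $m>t$. So $f_t^{(m)}$ changes sign in an interval $U\subset(0,1)$ on which $f_t^{(m+1)}$ has no zero. By continuity there are distinct $\mu_0,\dots,\mu_m\in U$ with $f_t[\mu_0,\dots,\mu_m]=0$. Then $f_t$ agrees at these points with a polynomial $p$ of degree less than $m$.

Take $S=\operatorname{diag}(\mu_j)$ and $v=(1,\dots,1)^\top$. Then $z_0(t)=p(S)v\in\cK_m$ and $\epsilon_0(t)=W(p-f_t)(H)W^\dagger v$. If this vector were zero, $p-f_t$ would vanish at the $m$ Ritz values, which strictly interlace the $\mu_j$. It would then have at least $m+2$ zeros in $U$, contrary to Rolle's theorem.
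\end{proof}

\appendix
\section{Proofs}

We prove Theorem~\ref{main}. Its first inequality is clear. As in \cite{Sch25,CP26}, we split the error into the error $\eta$ of best approximation and a part $W\xi$ inside the Krylov space. The function $\xi$ solves a differential equation driven by $\eta-\eta'$. The key fact is that $\eta$ has $m-1$ vanishing moments. They suppress low frequencies (Lemma~\ref{low}) and the distant past (Lemma~\ref{past}). Analyticity then controls high frequencies (Lemma~\ref{high}).

\subsection{Weights and vanishing moments}

Rescale time so that $\gamma=1$ and $1\le t=\delta\le m-2$. We drop the subscript $C$ from norms. The letter $K$ denotes constants that depend only on $\theta$ and $k$. Put
\[
\beta=\tfrac13(\tfrac\pi2-\theta),\qquad\vartheta=\theta+\beta,\qquad\sigma=\cos\vartheta,\qquad c=\frac{\sigma^3}{100},\qquad L=\frac mt\log\frac{em}t\ge1 .
\]

For $\tau>0$ let $J_\tau(s)=s-\tau-\tau\log(s/\tau)$. This function is convex, and the weight in (\ref{mainbd}) is $e^{-cJ_t(s)}$. From $J_\tau(s)=\int_\tau^s(u-\tau)u^{-1}du$ we get
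\begin{equation}\label{J1}
\frac{(s-\tau)^2}{2\max\{s,\tau\}}\le J_\tau(s)\le\frac{(s-\tau)^2}{2\min\{s,\tau\}} .
\end{equation}
Consequently
\begin{equation}\label{J2}
J_\tau(s)\ge\tfrac14\min\Big\{|s-\tau|,\frac{(s-\tau)^2}\tau\Big\},\qquad
\int_0^\infty e^{-J_\tau(s)/2}ds\le K(1+\sqrt\tau).
\end{equation}
We also have
\begin{equation}\label{J3}
J_t(s)\le5J_t(\tau)+5\frac t\tau J_\tau(s)\qquad(0<\tau\le2t).
\end{equation}
Indeed, $J_t(s)=J_t(\tau)+\frac t\tau J_\tau(s)+t(1-\frac\tau t)(1-\frac s\tau)$. If $s\le2\tau$, then (\ref{J1}) and the AM--GM inequality bound the last term by $2J_t(\tau)+2\frac t\tau J_\tau(s)$. If $s>2\tau$, it is at most $4\frac t\tau J_\tau(s)$.

Let $\cZ$ be the space of smooth functions $\phi:[0,\infty)\to\cR$ of at most polynomial growth such that
\[
\int_0^\infty e^{-s}p(s)\phi(s)\,ds=0\qquad\text{for all polynomials $p$ of degree at most }m-2 .
\]
Write $[\phi]_c=\sup_{s>0}e^{-cJ_t(s)}\|\phi(s)\|$. Define
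\[
\eta=Qz_k,\qquad E=[\eta]_c .
\]
Thus $E$ is the supremum in (\ref{mainbd}). We claim that
\begin{equation}\label{mom}
\int_0^\infty\frac{s^je^{-s}}{j!}\eta(s)\,ds=QS^{j+1}v\qquad(0\le j\le m-1).
\end{equation}
For $k=0$ this is the Laplace formula for $(I+A)^{-j-1}$. The right side vanishes for $j\le m-2$. For $k\ge1$ use induction, $z_k(s)=\int_0^sz_{k-1}$, Fubini's theorem and the identity $\int_u^\infty\frac{s^je^{-s}}{j!}ds=e^{-u}\sum_{i\le j}\frac{u^i}{i!}$. In particular $\eta\in\cZ$. The same identity shows that $\cZ$ is closed under integration from $0$.

\subsection{Three lemmas}

The first lemma is a weighted form of Bohr's inequality for the primitive of a function without low frequencies. Its proof uses a kernel of Jackson type.

\begin{lem}\label{low}
If $\phi\in\cZ$ and $\psi(s)=\int_0^s\phi(u)\,du$, then $[\psi]_{5c}\le K[\phi]_c$.
\end{lem}

\begin{proof}
Let $[\phi]_c=1$ and fix $s>0$. Let $\rho(u)\ge0$ be $e^{-u}$ times a polynomial of degree at most $m-2$. Then $\int_0^\infty\rho\psi\,du=0$. Since $J_t$ is convex,
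\begin{equation}\label{avg}
\|\psi(s)\|\int_0^\infty\rho\,du\le\int_0^\infty\rho(u)\|\psi(s)-\psi(u)\|\,du
\le\int_0^\infty\rho(u)\,|u-s|\max\{e^{cJ_t(s)},e^{cJ_t(u)}\}\,du .
\end{equation}

\emph{Case 1: $t\le1000$ or $|s-t|\ge t/8$.} Take $\tau=\lfloor t\rfloor$ and $\rho=e^{-J_\tau}=e^{\tau-u}(u/\tau)^\tau$. By (\ref{J1}), $\rho\ge e^{-1/2}$ on $[\tau,\tau+1]$ and $J_t(\tau)\le\frac12$. By (\ref{J3}), $cJ_t(u)\le1+J_\tau(u)/10$. Hence (\ref{avg}) and (\ref{J2}) give $\|\psi(s)\|\le K(s+t)^2e^{cJ_t(s)}$. In the present case, (\ref{J2}) also gives $(s+t)^2\le Ke^{cJ_t(s)}$.

\emph{Case 2: $t>1000$ and $|s-t|<t/8$.} Let $\tau=5\lfloor s/5\rfloor\ge870$. Let $n=2\tau/5$, which is even, and choose an odd integer $j\in[\tau/320,\tau/160]$. With $y=u/\tau$, $w=(3y-1)/2$ and the Chebyshev polynomial $\mathsf T_j$, take
\[
\rho=UV,\qquad U=\big(ye^{1-y}\,we^{1-w}\big)^n,\qquad
V=\Big(\frac{\mathsf T_j(y-1)}{j(y-1)}\Big)^4 .
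\]
Then $e^u\rho$ is a nonnegative polynomial of degree at most $2n+4j\le\frac{33}{40}\cdot\frac98t<m-2$.

We have $(ye^{1-y})^{1/2}|w|e^{1-w}\le1$ for all $y\ge0$. For $y\ge\frac13$, this follows from $xe^{1-x}\le1$. For $y<\frac13$, the left side equals $\frac12\sqrt y\,(1-3y)e^{2-2y}\le e^2/9$. Therefore
\[
U\le(ye^{1-y})^{n/2}=e^{-J_\tau(u)/5}.
\]
Since $j$ is odd, $|\mathsf T_j(\sin\omega)|=|\sin j\omega|$. Thus $V\le\min\{1,(j|y-1|)^{-4}\}$ for $0\le y\le2$, and $V\ge(2/\pi)^4$ for $|y-1|\le1/j$. For $x=y-1\ge1$,
\[
\mathsf T_j(x)^4\le(2x)^{4j}\le e^{4jx}\le e^{\tau x/40}\le e^{J_\tau(u)/10}.
\]
Also $j|y-1|\ge|u-\tau|/320$, and $U\ge e^{-1}$ on $[\tau,\tau+1]$ by (\ref{J1}). Together these estimates give
\[
\int_0^\infty\rho\,du\ge\frac1K,\qquad \rho(u)\le\frac{Ke^{-J_\tau(u)/10}}{(1+|u-\tau|)^4}.
\]
Since $|J_t'|\le1$ on $[t/2,\infty)$, we have $J_t(\tau)\le J_t(s)+5$. So (\ref{J3}) gives $cJ_t(u)\le5cJ_t(s)+1+J_\tau(u)/10$. Finally $|u-s|\le|u-\tau|+5$, and (\ref{avg}) yields $\|\psi(s)\|\le Ke^{5cJ_t(s)}$.
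\end{proof}

\begin{lem}\label{past}
If $\phi\in\cZ$ and $a=re^{\pm i\vartheta}$ with $r>0$, then
\[
\Big\|\int_0^{t-1/2}e^{-(t-s)a}\phi(s)\,ds\Big\|\le\frac K{r(1+r)}[\phi]_{5c}.
\]
\end{lem}

\begin{proof}
Let $[\phi]_{5c}=1$, and set
\[
\varrho=\max\Big\{\frac\sigma2,\frac\sigma{\sigma+r}\Big\},\qquad\nu=1-\varrho,\qquad\tau=\varrho t,\qquad s_*=\frac\tau{|1+a|}\le t .
\]
Then $\frac12\min\{1,r\}\le\nu\le r/\sigma$. We have $\log|1+a|\le\min\{r,\sigma r+r^2/2\}$. For either value of $\varrho$, this gives $\varrho\log|1+a|\le\sigma r(1+\varrho)/2$. Hence
\begin{equation}\label{gain}
|e^{-ta}|\,|1+a|^\tau\le e^{-t\sigma r\nu/2}.
\end{equation}

Let $p(s)=\sum_{0\le j<\tau}((1+a)s)^j/j!$, which has degree at most $m-2$. Because $\phi\in\cZ$,
\[
\int_0^{s_*}e^{sa}\phi\,ds=\int_0^{s_*}e^{-s}\big(e^{(1+a)s}-p\big)\phi\,ds-\int_{s_*}^\infty e^{-s}p\,\phi\,ds .
\]
Put $x=|1+a|s$. We have $x^j\le(x/\tau)^\tau\tau^j$ if $x\le\tau\le j$, and also if $j<\tau\le x$. So on their respective intervals, both scalar kernels on the right have modulus at most
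\[
e^{\tau-s}(x/\tau)^\tau=|1+a|^\tau e^{-J_\tau(s)} .
\]
By (\ref{J1}), $J_t(\tau)\le t\nu^2/\sigma\le t\nu r/\sigma^2$. Then (\ref{J3}) gives $5cJ_t(s)\le t\sigma r\nu/4+J_\tau(s)/2$. With (\ref{gain}), (\ref{J2}) and $t\ge1$, we obtain
\[
\Big\|\int_0^{s_*}e^{-(t-s)a}\phi\,ds\Big\|\le K\sqrt t\,e^{-\sigma t\min\{r,r^2\}/8}\le\frac K{r(1+r)} .
\]

It remains to integrate between $s_*$ and $t-\frac12$. For $s_*\le s\le t$ we have $t/s-1\le(r+\nu)/\varrho\le4r/\sigma^2$. So (\ref{J1}) gives $5cJ_t(s)\le\sigma r(t-s)/2$, and the integrand has norm at most $e^{-\sigma r(t-s)/2}$. If $s_*\le t-\frac12$, the remaining integral is at most $2e^{-\sigma r/4}/(\sigma r)$. Otherwise it is at most $\frac12$, and $s_*>t/2$ forces $r\le|1+a|<2$. Both bounds are of the required size.
\end{proof}

The next proof begins with a rough bound, exponential in $m$, of the type found in \cite{MN04,Nov11}. Only the logarithm of that bound survives.

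\begin{lem}\label{high}
For $t-\frac12\le s\le t$ we have $\|\eta'(s)\|\le KLE$.
\end{lem}

\begin{proof}
Note that $e^{cJ_t(s)}\le e^{cs}$ for $s\ge t$, and that $s^{m-1}e^{cJ_t(s)}\le t^{m-1}$ for $s\le t$. By (\ref{saad}) and (\ref{mom}),
\begin{equation}\label{prod}
\|\chi(S)v\|\le E\int_0^\infty\frac{s^{m-1}e^{-s}}{(m-1)!}e^{cJ_t(s)}ds\le(2^m+e^t)E\le K^mE .
\end{equation}

Let $\lambda=1/(1+a)$. On $\cX$ we have $(a-A)^{-1}=\lambda-\lambda^2(\lambda-S)^{-1}$, and likewise for $A_m$ and $H$. So (\ref{saad}) gives
\[
R(a):=(a-A)^{-1}v-W(a-A_m)^{-1}W^\dagger v=\big((a-A)^{-1}-\lambda\big)\frac{\chi(S)v}{\chi(\lambda)} .
\]
The Laplace transform of $\epsilon_k$, evaluated at $-a$, is the rational function $-(-a)^{-k}R(a)$. By Proposition~\ref{range}, its poles lie in $\Sigma_\theta$. Let $\Gamma$ consist of the rays $a=-\frac12+\rho e^{\pm i\vartheta}$, $\rho\ge0$, oriented positively around $\Sigma_\theta$. For complex $z\neq0$ with $|\arg z|\le\beta$,
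\[
\epsilon_k(z)=\frac1{2\pi i}\int_\Gamma(-a)^{-k}e^{-za}R(a)\,da,\qquad
|e^{-za}|\le e^{|z|/2-\rho|z|\sin\beta}\ \text{ on }\Gamma .
\]

A point $a'\in\Sigma_\theta$ has distance at least $\frac12(1+|a'|)\sin\beta$ from the lines containing these rays. Hence $|a|^{-k}$, $|\lambda|$ and $\|(a-A)^{-1}\|$ are at most $K$ on $\Gamma$. The Ritz values are $\lambda_j=1/(1+a_j)$ with $a_j\in\Sigma_\theta$, so on $\Gamma$
\[
|\lambda-\lambda_j|=\frac{|a-a_j|}{|1+a|\,|1+a_j|}\ge\frac{\sin\beta}{2(1+\rho)} .
\]
Now let $z=te^\zeta$ with $|\Re\zeta|\le2$ and $|\Im\zeta|\le\beta$, and put $\kappa_0=e^{-2}\sin\beta$. By (\ref{prod}) and $1\le t\le m$,
\[
\|\eta(z)\|\le\|\epsilon_k(z)\|\le K^mE\int_0^\infty(1+\rho)^me^{-\kappa_0t\rho}d\rho
\le K^mE\,\frac{e^{\kappa_0t}\,m!}{(\kappa_0t)^{m+1}}\le\Big(\frac{Km}t\Big)^mE .
\]

Consider the entire function $h(\zeta)=\exp(-ct(e^\zeta-1-\zeta))\,\eta(te^\zeta)$. On the real axis, $\|h\|\le E$ by the definition of $E$. On the above rectangle, $\|h\|\le e^ME$ with $M=KtL\ge1$.

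Fix $\zeta_0=\log(s/t)\in[-\log2,0]$. The function $\log\|h\|$ is subharmonic, so we can apply the two-constants theorem \cite{Ran95} in the upper and lower half disks of radius $\beta$ about $\zeta_0$. The harmonic measure of the semicircle at $\zeta$ is at most $\frac4\pi\arctan(|\zeta-\zeta_0|/\beta)\le2|\zeta-\zeta_0|/\beta$. Thus $\|h\|\le e^2E$ on the circle $|\zeta-\zeta_0|=\beta/M$. Cauchy's estimate gives $\|h'(\zeta_0)\|\le KtLE$. Finally,
\[
h'(\zeta_0)=e^{-cJ_t(s)}\big(s\eta'(s)-c(s-t)\eta(s)\big),
\]
where $s\ge t/2$ and $J_t(s)\le\frac14$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Write $\epsilon_k=W\xi+\eta$ with $\xi=W^\dagger\epsilon_k$. Both $\xi$ and $\eta$ vanish at $0$. Since $\|\eta(t)\|\le E$, it suffices to show that $\|\xi(t)\|\le K\sqrt L\,E$.

The first relation in (\ref{orth}) reads $H(\xi-\xi')+W^\dagger S(\eta-\eta')=\xi$. Equivalently,
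\begin{equation}\label{ode}
\xi'+A_m\xi=F\phi',\qquad\phi(s):=\int_0^s\eta(u)\,du-\eta(s),
\end{equation}
with $F$ as in Proposition~\ref{range}. Here $\phi\in\cZ$ and $\phi(0)=0$. By Lemma~\ref{low}, $[\phi]_{5c}\le KE$.

Let $|\arg a|\ge\vartheta$, let $g\in\mathbb C^m$, and put $y=(\bar a-A_m^*)^{-1}g$. Proposition~\ref{range} gives $\|y\|\le\|g\|/(|a|\sin\beta)$ and
\[
\|F^\dagger y\|^2\le\Re y^*A_m^*y=\Re y^*(\bar ay-g)\le\frac{K\|g\|^2}{|a|} .
\]
Hence $\|(a-A_m)^{-1}F\|\le K|a|^{-1/2}$. This bound is integrable at the origin. We may therefore take the Cauchy integral for $e^{-(t-s)A_m}F$ over the two rays $\arg a=\pm\vartheta$. By (\ref{ode}) and Fubini's theorem,
\begin{equation}\label{xi}
\xi(t)=\frac1{2\pi i}\int(a-A_m)^{-1}F\,\Psi(a)\,da,\qquad
\Psi(a)=\int_0^te^{-(t-s)a}\phi'(s)\,ds .
\end{equation}

Let $r=|a|$. Integration by parts on $[0,t-\frac12]$ gives
\[
\Psi(a)=\int_{t-1/2}^te^{-(t-s)a}\phi'\,ds+e^{-a/2}\phi(t-\tfrac12)-a\int_0^{t-1/2}e^{-(t-s)a}\phi\,ds .
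\]
On $[t-\frac12,t]$ we have $\|\phi\|\le KE$, and $\|\phi'\|\le KLE$ by Lemma~\ref{high}. The first term is thus at most $KLE/r$. After another integration by parts, it is also at most $KE$. The second term is at most $KE/(1+r)$, and so is the third by Lemma~\ref{past}. Therefore $\|\Psi(a)\|\le KE\min\{1,L/r\}$, and (\ref{xi}) yields
\[
\|\xi(t)\|\le KE\int_0^\infty r^{-1/2}\min\{1,L/r\}\,dr=4K\sqrt L\,E .
\]
This completes the proof. \qed

\end{document}
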